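# REPEATED TRIALS OF ONE-PASS HEURISTICS FOR SATISFIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case number of independent trials needed to reach a prescribed performance ratio for maximum satisfiability is determined, up to subexponential factors, for three classes of heuristics. Let there be $k$ variables, fix $\frac12\le p<1$, and let $I(p)=\ln2+p\ln p+(1-p)\ln(1-p)$. Then $e^{kI(p)+o(k)}$ trials are necessary and sufficient to reach ratio $p$ without looking at the clauses. The same number is necessary and sufficient for ratio $1/(2-p)$ when variables are fixed online and only the occurrences of the variables seen so far are known, and for ratio $(2-p)/(3-2p)$ when the last variable of each clause is also marked. The advice complexity of the two online problems follows, for unweighted instances of subexponential size. The optimal online heuristics are tempered versions of the probabilistic greedy heuristic of Kohli and Krishnamurti. That heuristic itself, run in the order of arrival, needs exponentially more trials than necessary at every ratio strictly between $\frac23$ and $1$. Its exact exponent is obtained for ratios up to $\frac34$.

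**Key words.** satisfiability, probabilistic heuristics, repeated trials, online algorithms, advice complexity

**AMS(MOS) subject classifications.** 68Q25, 68W20, 68W27

## 1. Introduction.

This paper asks how many times a one-pass heuristic for maximum satisfiability must be run before its best solution reaches a given fraction of the optimal value, and which heuristic should be repeated. We obtain upper and lower bounds with the same exponential rate. The bounds rest on no assumption about the distribution of the data or about complexity classes.

Kohli and Krishnamurti [11] analyze random search, the greedy heuristic of Johnson [10], and a probabilistic greedy heuristic that selects a literal with probability proportional to the number of new clauses it satisfies. Random search has average ratio at least $\frac12$, and the probabilistic greedy heuristic at least $\frac23$. For the greedy heuristic they obtain $1/(2-p)$, assuming that the data lead it to the optimal literal with probability $p$ at every step. They also suggest repeating the probabilistic greedy heuristic, and propose an extreme-value law, with undetermined parameters, for the best value found. We show that the curve $1/(2-p)$ governs repeated trials. The parameter $p$ is then no longer a property of the data. It is set by the number of trials.

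The average performance of a single trial is now well understood. Azar, Gamzu, and Roth [2] show that $\frac23$ is best possible when variables arrive online with only the names and weights of the clauses containing their literals. This is Model 0 of Pena and Borodin [15]. When clause lengths are also given (Model 1), the ratio $\frac34$ is attained by Poloczek and Schnitger [16], and by the simpler rule of Buchbinder et al. [6] and Poloczek et al. [17]. That rule needs to know only where each clause ends. Lalani [13] shows that $\frac34$ cannot be exceeded even when each arriving variable reveals its clauses in full.

Less is known above these thresholds. Pena and Borodin [15] prove that exponentially many parallel solutions are needed to exceed $\frac34$, even if the names of the variables in each clause are shown (Model 2). Borodin et al. [5] give a linear lower bound on advice for fixed-priority algorithms, by a reduction from the string guessing problem of Böckenhauer et al. [3]. Mikkelsen [14] develops general lower bounds on advice based on relative entropy. We know of no matching upper bound for maximum satisfiability at any ratio strictly between the threshold and $1$. Repeated trials of local search and of random search are analyzed, for clauses of bounded length, by Hirsch [9] and Buhrman et al. [7].

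Our results are as follows. A budget of $e^{kI(p)+o(k)}$ trials yields ratio $p$ for random search and ratio $1/(2-p)$ for a tempered form of the probabilistic greedy heuristic. It yields $(2-p)/(3-2p)$ for the same heuristic when the ends of clauses are marked. In each case, no heuristic with the same information has a smaller exponent. In particular, the whole trade-off for Model 0 is determined. Figure 1 gives some values. We also show that the proportional rule of [11], although optimal in Model 0 for one trial, is not the best rule to repeat. All lower bounds concern heuristics with restricted information. We make no claim about the running time of algorithms that read the whole formula.

| Ratio | Blind | Online | Online with end marks |
|---|---|---|---|
| $2/3$ | 1.058 | 1 | 1 |
| $3/4$ | 1.140 | 1.058 | 1 |
| $4/5$ | 1.213 | 1.140 | 1.058 |
| $7/8$ | 1.372 | 1.327 | 1.275 |

FIG. 1. *The base $B$, rounded, for which $B^ke^{o(k)}$ trials are necessary and sufficient.*

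Section 2 defines the three classes and treats random search. Section 3 describes the tempered greedy heuristic and bounds its number of trials. Section 4 proves that these bounds are tight. Section 5 treats the unmodified probabilistic greedy heuristic.

## 2. Repeated trials for Msat.

An instance of Msat has $k$ variables and a list of named, nonempty clauses with positive weights of total $W$. No variable occurs twice in a clause. Clauses may be repeated under different names. The instance is *unweighted* if all weights are $1$. Let $m_k$ be the largest weight satisfied by an assignment, let $f_k$ be the weight satisfied by one trial of a heuristic, and let $r_k=f_k/m_k$.

As in [11], the variables are fixed in the order $j=k,\dots,1$, and the literals of variable $j$ are $u_j$ and $\bar u_j$. A heuristic knows $k$, may be randomized, and may use unlimited computation. We distinguish three classes.

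* A *blind* heuristic is shown nothing.
* An *online* heuristic is shown, just before it fixes variable $j$, the names and weights of the clauses containing $u_j$ and of those containing $\bar u_j$.
* An online heuristic *with end marks* is also told which of these clauses contain no later variable.

For a heuristic $A$, put
$$N_k(A,\rho)=\sup\frac1{\Pr[r_k\ge\rho]},$$
where the supremum is over instances with $k$ variables. This is the worst-case expected number of independent trials up to the first that reaches ratio $\rho$. No information passes between trials.

We write
$$H(g)=-g\ln g-(1-g)\ln(1-g),\qquad \operatorname{logit}g=\ln\frac g{1-g},$$
$$D(g\|q)=g\ln\frac gq+(1-g)\ln\frac{1-g}{1-q},\qquad I(p)=D(p\|\tfrac12).$$
Constants in $O(\cdot)$ may depend on the target ratio.

Each upper bound compares the heuristic with a *guide*, a random procedure that knows the whole instance and is used only in the analysis. The comparison is the standard change of measure of large deviation theory. Kulik and Shachnai [12] use relative entropy in a related way for randomized branching.

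LEMMA 1. *Fix an instance, a heuristic, and a guide, and let $d\ge0$, $C>0$, $\rho\ge0$, $\delta>0$. Suppose that after every sequence of earlier selections, either the two procedures use the same probabilities, or they select $u_j$ with respective probabilities $q,g\in(0,1)$ satisfying*
$$D(g\|q)\le d,\qquad |\operatorname{logit}g-\operatorname{logit}q|\le C.$$
*If $E[r_k]\ge\rho+\delta$ for the guide, then for the heuristic*
$$\Pr[r_k\ge\rho]\ge\frac\delta2\exp\left(-kd-C\sqrt{2k\ln(2/\delta)}\right).$$

*Proof.* Let $P$ and $Q$ be the distributions of the assignment under the heuristic and the guide. Since $r_k\le1$, we have $Q[r_k\ge\rho]\ge\delta$.

Under $Q$, the variable $Z=\ln(Q/P)$ is a sum of $k$ increments. Given the past, each increment has mean at most $d$ and takes at most two values, which differ by at most $C$. Put $Z_0=kd+C\sqrt{2k\ln(2/\delta)}$. The Azuma–Hoeffding inequality gives $Q[Z>Z_0]\le\delta/2$. Hence
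$$P[r_k\ge\rho]\ge e^{-Z_0}\,Q[r_k\ge\rho,\ Z\le Z_0]\ge\frac\delta2e^{-Z_0}.\qquad\square$$

Random search selects either literal with probability $\frac12$. Its analysis is short, and serves as a model for the next two sections.

THEOREM 1. *Fix $\frac12\le p<1$. For random search, $\ln N_k(A,p)\le kI(p)+O(\sqrt{k\ln k})$. For every blind heuristic, $\ln N_k(A,p)\ge kI(p)$.*

*Proof.* Let the guide copy each value of a fixed optimal assignment independently with probability $p+1/k$, and reverse it otherwise. (Such a noisy copy is called label advice in [1].) A clause satisfied by the optimal assignment stays satisfied with probability at least $p+1/k$. Apply Lemma 1 with $\delta=1/k$, $d=I(p+1/k)=I(p)+O(1/k)$, and $C=O(1)$.

For the lower bound, give each variable one unit clause with a random sign. This is string guessing [3]. The number of clauses satisfied by a blind heuristic is binomial with parameters $k$ and $\frac12$, and so reaches $pk$ with probability at most $e^{-kI(p)}$. The same bound then holds for some fixed choice of signs. □

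For ratio $0.95$ and clauses of three literals, the bound in [7] for random search is about $2^{0.935k}$ trials. Theorem 1 gives about $2^{0.714k}$, for clauses of any length.

## 3. The tempered greedy heuristic.

Let $T_j$ be the instance that remains when variables $k,\dots,j+1$ have been fixed, after deleting satisfied clauses, false literals, and emptied clauses. Let $m_j$ be its optimal value, with $m_0=0$. Let $x_j$ and $y_j$ be the weights of the clauses of $T_j$ that contain $u_j$ and $\bar u_j$, respectively. Let $x_j'$ and $y_j'$ be the weights of the unit clauses among these.

We give $u_j$ a score $X_j$ and $\bar u_j$ a score $Y_j$ in one of two ways:
$$(X_j,Y_j)=\begin{cases}(x_j,\ y_j)&\text{(plain scores)},\\ (x_j-y_j',\ y_j-x_j')&\text{(net scores)}.\end{cases}$$
Plain scores are those of [11] and can be computed online. Net scores are those of [6], [17] and can be computed with end marks. In both cases $X_j+Y_j\ge0$.

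The heuristic has a parameter $p$, with $\frac12<p<1$.

*Initialization.* Set $j=k$, $\varepsilon=1-p$, and $\alpha=\varepsilon/p$.

*Recursion.* If $\min\{X_j,Y_j\}\le0$, select the literal with the larger score, taking $u_j$ in a tie. Otherwise compute
$$g_1=\frac{pX_j^\alpha}{pX_j^\alpha+\varepsilon Y_j^\alpha},\qquad g_0=\frac{\varepsilon X_j^\alpha}{\varepsilon X_j^\alpha+pY_j^\alpha},$$
and define $q$ by
$$\operatorname{logit}q=\frac{H(g_0)-H(g_1)}{g_1-g_0}.\tag{1}$$
Select $u_j$ with probability $q$ and $\bar u_j$ with probability $1-q$. In either case, form $T_{j-1}$ and decrease $j$ by one.

*Termination.* Stop when $j=0$.

The guide will select $u_j$ with probability $g_1$ if $u_j$ is optimal, and with probability $g_0$ if it is not. The heuristic does not know which case holds, and (1) places it at the same relative entropy from both. As $p$ decreases to $\frac12$, all three probabilities tend to $X_j/(X_j+Y_j)$. With plain scores, this limit is the probabilistic greedy heuristic.

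We first give a condition under which a guide performs well. For every $T_j$ that can arise, fix an optimal assignment. The *optimal literal* is the one of $u_j,\bar u_j$ that this assignment makes true. For $\varepsilon=\frac12$, the accounting below is that of [11] and [17].

LEMMA 2. *Let $\varepsilon>0$. Suppose that a guide selects a literal of largest score whenever $\min\{X_j,Y_j\}\le0$. Suppose that at every other step it selects the nonoptimal literal with a probability $\eta>0$ satisfying*
$$\frac1\eta\ge\frac1\varepsilon+1-t,\tag{2}$$
*where $t$ is the score of the nonoptimal literal divided by that of the optimal literal. Then $E[r_k]\ge1/(1+\varepsilon)$ for plain scores, and $E[r_k]\ge(1+\varepsilon)/(1+2\varepsilon)$ for net scores.*

*Proof.* Let $S_j$ be the score of the selected literal, let $w_j$ be the weight that it newly satisfies, and let $\ell_j=m_j-m_{j-1}-w_j$. Then $\sum_j\ell_j=m_k-f_k$.

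Condition on the earlier steps, and assume by symmetry that $u_j$ is optimal. If $u_j$ is selected, then $\ell_j\le0$. If $\bar u_j$ is selected, reverse variable $j$ in the optimal assignment of $T_j$. This loses weight at most $x_j$ and gains weight at least $y_j'$. The new assignment satisfies weight at most $w_j+m_{j-1}$. Therefore $\ell_j\le x_j-y_j'\le X_j$.

If $\min\{X_j,Y_j\}\le0$, the selected score is nonnegative and the other is nonpositive. Hence $\ell_j\le0\le\varepsilon S_j$. Otherwise (2) gives $\eta\le\varepsilon(1-\eta+\eta t)$, so that
$$E[\ell_j]\le\eta X_j\le\varepsilon\big((1-\eta)X_j+\eta Y_j\big)=\varepsilon E[S_j].$$
Removing the conditioning and summing, we obtain
$$m_k-E[f_k]\le\varepsilon E\Big[\sum_jS_j\Big].$$

For plain scores, $\sum_jS_j=f_k$. A net score is the weight satisfied less the weight falsified at that step, so for net scores $\sum_jS_j=2f_k-W\le2f_k-m_k$. Both claims follow. □

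The next lemma is due to Hasenclever and Scholz [8, Prop. 8]. We include a short proof. The *odds ratio* of a positive $2\times2$ probability table $(P_{ab})$, $a,b=\pm1$, is $P_{++}P_{--}/(P_{+-}P_{-+})$. Its *mutual information* is $M=\sum P_{ab}\,i_{ab}$, where $i_{ab}=\ln(P_{ab}/(P_{a\cdot}P_{\cdot b}))$ and dots denote marginals.

LEMMA 3. *Let $\frac12<p<1$. A table with odds ratio $(p/(1-p))^2$ has mutual information at most $I(p)$.*

*Proof.* These tables have the form $P_{ab}\propto\exp(\kappa ab+\beta a+\gamma b)$, with $\kappa>0$ fixed and $\beta,\gamma$ real. As $|\beta|+|\gamma|\to\infty$, the smaller of the two marginal entropies tends to $0$, and so does $M$. Hence $M$ attains its maximum at a critical point.

Since $dM=\sum i_{ab}\,dP_{ab}$, at such a point the array $P_{ab}(i_{ab}-M)$ is orthogonal to the arrays $a$ and $b$. It also sums to zero. It therefore equals $\mu ab$ for some constant $\mu$.

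Let $\Delta>0$ be the determinant of the table. Then $P_{a\cdot}P_{\cdot b}=P_{ab}-ab\Delta$. Thus each of the four numbers $\zeta=ab/P_{ab}$ solves
$$-\ln(1-\Delta\zeta)=M+\mu\zeta.$$
The left side is strictly convex, so there are at most two solutions. Two of the four numbers are positive and two are negative. Hence $P_{++}=P_{--}$ and $P_{+-}=P_{-+}$. The entries are then $p/2$ and $(1-p)/2$, and $M=I(p)$. □

THEOREM 2. *Fix $\frac12\le p<1$. For large $k$, let $A$ be the tempered greedy heuristic with parameter $p+1/k$. Then*
$$\ln N_k(A,\rho)\le kI(p)+O(\sqrt{k\ln k}),$$
*where $\rho=1/(2-p)$ for plain scores, and $\rho=(2-p)/(3-2p)$ for net scores.*

*Proof.* We first analyze the heuristic with an arbitrary parameter $p>\frac12$. If $\min\{X_j,Y_j\}\le0$, let the guide follow the heuristic. Otherwise let it select $u_j$ with probability $g_1$ if $u_j$ is optimal, and with probability $g_0$ if $\bar u_j$ is optimal.

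*Performance of the guide.* In both cases, in the notation of Lemma 2,
$$\frac1\eta=1+\frac p\varepsilon t^{-\alpha}\ge1+\frac p\varepsilon\big(1-\alpha(t-1)\big)=\frac1\varepsilon+1-t,$$
because $t^{-\alpha}$ is convex. By Lemma 2, the guide has expected ratio at least $1/(2-p)$ for plain scores, and at least $(2-p)/(3-2p)$ for net scores.

*Distance from the guide.* We have
$$\operatorname{logit}g_1-\operatorname{logit}g_0=2\ln(p/\varepsilon).\tag{3}$$
Since $H'=-\operatorname{logit}$, the right side of (1) is the average of $\operatorname{logit}$ over $[g_0,g_1]$. Hence $q=\pi g_1+(1-\pi)g_0$ for some $\pi\in(0,1)$. Also, by (1),
$$D(g_1\|q)-D(g_0\|q)=H(g_0)-H(g_1)-(g_1-g_0)\operatorname{logit}q=0.$$
Consider the table with rows $\pi(g_1,1-g_1)$ and $(1-\pi)(g_0,1-g_0)$. Its mutual information is $\pi D(g_1\|q)+(1-\pi)D(g_0\|q)$. By (3), its odds ratio is $(p/\varepsilon)^2$. Lemma 3 gives
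$$D(g_1\|q)=D(g_0\|q)\le I(p).$$
The stepwise conditions of Lemma 1 therefore hold with $d=I(p)$ and $C=2\ln(p/\varepsilon)$.

*Number of trials.* Now use the parameter $p+1/k$. Both $1/(2-p)$ and $(2-p)/(3-2p)$ have derivative at least $\frac14$ on $[\frac12,1]$. The guide thus has expected ratio at least $\rho+1/(4k)$. Apply Lemma 1 with $\delta=1/(4k)$, $d=I(p)+O(1/k)$, and $C=O(1)$. □

## 4. Tightness of the bounds.

In the worst-case example of [11, Fig. 8], the number of clauses is halved at each step. Only the first few variables matter, so the example becomes easy when trials are repeated. We replace each variable by a level of many variables, and start a new family of clauses at every level. We also introduce a parameter $t>0$, with $\theta=1/(1+t)$. Theorem 3 uses $t=1$, and §5 uses other values.

A *block* has $L$ levels of $b$ variables each. An instance has $c$ disjoint blocks and one further variable $z$. The variables arrive block by block and level by level, with $z$ last. Let $\sigma$ be a hidden assignment of the $cLb$ level variables. Call a level literal *right* if $\sigma$ makes it true, and *wrong* otherwise.

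Each block has one clause for every name $(s,\lambda_1,\dots,\lambda_L)$, where $1\le s\le L$ and $\lambda_i$ is one of the $2b$ literals of level $i$. The clause is
$$\begin{cases}\lambda_s\vee\dots\vee\lambda_h,&\text{if }\lambda_h\text{ is the first right literal among }\lambda_s,\dots,\lambda_L,\\ \lambda_s\vee\dots\vee\lambda_L\vee z,&\text{if }\lambda_s,\dots,\lambda_L\text{ are all wrong.}\end{cases}$$
Its weight is a product over $i=1,\dots,L$, with factor $2\theta$ if $\lambda_i$ is right and $2(1-\theta)$ if it is wrong. Call this instance $F_t(\sigma)$. It has total weight $W=cL(2b)^L$, and is satisfied by $\sigma$ with $z$ true. It is unweighted when $t=1$.

*Example 1.* Let $c=b=1$ and $L=2$. Let the level variables be $v$ and $w$, both true under $\sigma$. The clauses with $s=1$ are $v$, $v$, $\bar v\vee w$, and $\bar v\vee\bar w\vee z$. Those with $s=2$ are two copies each of $w$ and $\bar w\vee z$.

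Define the increasing function
$$\varphi_t(p)=1-\frac{1-p}{1+t(1-p)}=1-\theta+\theta^2\sum_{d\ge1}(1-\theta)^{d-1}p^d,\qquad0\le p\le1.$$
In particular, $\varphi_1(p)=1/(2-p)$.

LEMMA 4. *Suppose that an assignment agrees with $\sigma$ on a fraction $p_i$ of level $i$ of a block. Whatever the value of $z$, the satisfied fraction of the weight of that block is at most*
$$\frac1L\sum_{i=1}^L\varphi_t(p_i)+\frac tL.$$

*Proof.* Extend the sequence $(p_i)$ with period $L$. Put $\Pi_{s,d}=p_s\cdots p_{s+d-1}$, with $\Pi_{s,0}=1$.

Fix $s$, and draw a name with probability proportional to its weight. The $\lambda_i$ are independent. The literal $\lambda_i$ is wrong and false under the assignment with probability $(1-\theta)p_i$. It is right and false with probability $\theta(1-p_i)$. For $0\le d\le L-s$, the probability that the clause has its right literal at level $s+d$ and is falsified is therefore
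$$\theta(1-\theta)^d(\Pi_{s,d}-\Pi_{s,d+1}).$$
The same expressions for $d>L-s$ sum to at most $(1-\theta)^{L-s+1}$. So the clause is satisfied with probability at most $(1-\theta)^{L-s+1}$ plus
$$1-\sum_{d\ge0}\theta(1-\theta)^d(\Pi_{s,d}-\Pi_{s,d+1})=1-\theta+\theta^2\sum_{d\ge1}(1-\theta)^{d-1}\Pi_{s,d}.$$

By the inequality of arithmetic and geometric means, $\Pi_{s,d}\le(p_s^d+\dots+p_{s+d-1}^d)/d$. By periodicity, $\sum_{s=1}^L\Pi_{s,d}\le\sum_{i=1}^Lp_i^d$. Finally, $\sum_{s=1}^L(1-\theta)^{L-s+1}\le(1-\theta)/\theta=t$. Averaging over $s$ proves the lemma. □

For $\rho\le1$, define
$$J_t(\rho)=\begin{cases}D(\varphi_t^{-1}(\rho)\,\|\,\theta),&\text{if }\rho\ge\varphi_t(\theta),\\0,&\text{otherwise.}\end{cases}$$
Thus $J_1(1/(2-p))=I(p)$ for $p\ge\frac12$. A trial could be very accurate on some levels and ordinary on the rest. The next lemma shows that this is not a cheaper way to succeed.

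LEMMA 5. *If $1\le t\le\frac85$, then $J_t$ is continuous, nondecreasing, and convex.*

*Proof.* Continuity is clear. Let $\theta<p<1$ and $\eta=1-p$. Then
$$J_t'(\varphi_t(p))=(1+t\eta)^2\ln\frac{tp}\eta.$$
This is positive, and tends to $0$ as $p$ decreases to $\theta$. Differentiation shows that it is nondecreasing in $p$ provided that
$$2tp\eta\ln\frac p\eta+2tp\eta\ln t\le1+t\eta.\tag{4}$$
With $\omega=\ln(p/\eta)$ we have $p\eta=1/(2+2\cosh\omega)\le1/(4+\omega^2)$, so $p\eta\omega\le\frac14$. The first term of (4) is thus at most $t/2\le1$. The second is at most $t\eta$, because $2\ln\frac85<1$. □

LEMMA 6. *Let $1\le t\le\frac85$ and $\rho\le1$. Suppose that the level variables agree with $\sigma$ independently, each with probability $\theta$. However $z$ is chosen, the probability of satisfying weight at least $\rho W$ in $F_t(\sigma)$ is at most*
$$(b+1)^{cL}\exp\big(-cLb\,J_t(\rho-t/L)\big).$$

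*Proof.* List the fractions of agreement of all the levels as $p_1,\dots,p_{cL}$. There are $(b+1)^{cL}$ possible lists. By the usual bound on binomial probabilities, a given list has probability at most $\exp(-b\sum_iD(p_i\|\theta))$.

If weight $\rho W$ is reached, Lemma 4 shows that the mean of the $\varphi_t(p_i)$ is at least $\rho-t/L$. Lemma 5 and Jensen's inequality then give
$$\sum_iD(p_i\|\theta)\ge\sum_iJ_t(\varphi_t(p_i))\ge cL\,J_t(\rho-t/L).\qquad\square$$

THEOREM 3. *Fix $\frac12\le p<1$. Let either*

(a) *$A$ be an online heuristic and $\rho=1/(2-p)$, or*

(b) *$A$ be an online heuristic with end marks and $\rho=(2-p)/(3-2p)$.*

*Then, even on satisfiable unweighted instances,*
$$\ln N_k(A,\rho)\ge kI(p)-O(\sqrt{k\ln k}).$$
*Moreover, for each $\delta>0$ there is a constant $C$ such that, for large $k$, the bound $\ln N_k(A,\rho)\ge k(I(p)-\delta)$ holds on such instances with at most $Ck$ clauses, each of length at most $C$.*

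*Proof.* Take $t=1$ and choose $\sigma$ uniformly at random. Put $\rho_0=1/(2-p)$.

*Case (a).* A literal of level $i$ occurs in the clause of its block named $(s,\lambda_1,\dots,\lambda_L)$ exactly when it equals $\lambda_i$, $s\le i$, and $\lambda_s,\dots,\lambda_{i-1}$ are wrong. Hence everything shown up to the end of a level depends only on the values of $\sigma$ at levels that arrived before it.

Condition on those values and on the random choices of $A$. The selections of $A$ on the current level are then fixed, while $\sigma$ is uniform on that level. It follows that all agreements with $\sigma$ are independent and have probability $\frac12$. Lemma 6 applies with target $\rho_0$.

*Case (b).* Modify $F_1(\sigma)$ as follows. Append $\bar z$ to every clause that does not contain $z$, and add
$$V=\lfloor(1-\rho_0)W\rfloor+1$$
unit clauses $z$. The new instance is satisfiable and has optimal value $W+V$. Every clause now ends at $z$, so no end mark appears earlier. The agreements are again independent with probability $\frac12$.

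Since $\rho=1/(2-\rho_0)$, we have $\rho(W+V)>W$. An assignment with $z$ false satisfies at most $W$ clauses, and so fails. An assignment with $z$ true satisfies exactly $V$ more clauses than it does in $F_1(\sigma)$. To succeed, it must satisfy more than
$$W-V\ge\rho_0W-1\ge(\rho_0-1/L)W$$
clauses of $F_1(\sigma)$. Lemma 6 applies with target $\rho_0-1/L$.

*Choice of parameters.* In both cases, some fixed $\sigma$ gives
$$\ln N_k(A,\rho)\ge cLb\,J_1(\rho_0-2/L)-cL\ln(b+1)\tag{5}$$
whenever $cLb+1\le k$. Any unused variables occur in no clause. Since $J_1$ is convex and has a finite derivative at $\rho_0$, we have $J_1(\rho_0-2/L)\ge I(p)-O(1/L)$.

For the first claim, take $c=1$, $L=\lceil\sqrt{k/\ln k}\,\rceil$, and $b=\lfloor(k-1)/L\rfloor$ in (5). For the second, take $L$ and $b$ to be large constants and $c=\lfloor(k-1)/(Lb)\rfloor$. □

Theorems 2 and 3 also determine advice complexity. A deterministic heuristic that knows $k$ and reads $\beta$ bits of advice is equivalent to a list of $2^\beta$ deterministic heuristics, of which the best is used on each instance [15, Lemma 1].

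COROLLARY 1. *Fix $\frac12\le p<1$. Consider unweighted instances with at most $n=n(k)$ clauses, named from $\{1,\dots,n\}$, where $n/k\to\infty$ and $\ln n=o(k)$. With $k$ known,*
$$\left(\frac{I(p)}{\ln2}+o(1)\right)k$$
*bits of advice are necessary and sufficient to guarantee ratio $1/(2-p)$ online. The same holds for ratio $(2-p)/(3-2p)$ with end marks.*

*Proof.* A random member of a successful list reaches the ratio with probability at least $2^{-\beta}$ on every instance. The lower bound therefore follows from the second claim of Theorem 3.

For the upper bound we use the sampling argument of [4]. There are at most $3^{kn}$ instances. Let $N$ be the bound on the number of trials in Theorem 2. Fix the random choices of the tempered greedy heuristic in $\lceil2knN\rceil$ independent ways. The probability that all of them fail on some instance is at most $3^{kn}e^{-2kn}<1$. Hence a successful list of this length exists. □

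## 5. The probabilistic greedy heuristic.

Let $G$ be the heuristic that takes the variables in their order of arrival and selects $u_j$ with probability $x_j/(x_j+y_j)$. It selects either literal if $x_j=y_j=0$. By §§3 and 4, the best online exponent at a ratio $\rho\in(\frac23,1)$ is $I(2-1/\rho)=J_1(\rho)$. It is forced by instances in which the two scores at every level variable are equal. For $G$, a bias toward the wrong literal does more harm. Put
$$\Lambda(\rho)=\max_{t>0}J_t(\rho).$$

THEOREM 4. *For $\frac23<\rho<1$,*
$$I(2-1/\rho)<\liminf_{k\to\infty}\frac{\ln N_k(G,\rho)}k\le\limsup_{k\to\infty}\frac{\ln N_k(G,\rho)}k\le\Lambda(\rho).$$
*If $\frac23<\rho\le\frac34$, the limit exists and equals $\Lambda(\rho)$.*

*Proof.* Put $K=1/(1-\rho)>3$. Since $1-\varphi_t(\theta)=1/(1+t+1/t)$, the value $J_t(\rho)$ is positive exactly on the interval
$$U=\{t>0:\ 1+t+1/t<K\}.$$
This interval contains $1$ and lies in $(1/K,K)$. For $t\in U$,
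$$J_t(\rho)=D(p\|\theta),\qquad\text{where }p=1-\eta>\theta\text{ and }\eta=\frac1{K-t}.$$
The function $J_t(\rho)$ is jointly continuous. For ratios near $\rho$, it vanishes outside a fixed compact set of $t$. Hence the maximum defining $\Lambda$ is attained, and $\Lambda$ is continuous.

*Upper bound.* Use plain scores and $\varepsilon=1/(K-1)$. Then $1/(1+\varepsilon)=\rho$, and (2) reads $1/\eta\ge K-t$. At a step with positive scores, $G$ selects the nonoptimal literal with probability $t/(1+t)$. This satisfies (2) unless $t\in U$.

Let the guide follow $G$, except that it selects the nonoptimal literal with probability $1/(K-t)$ when $t\in U$. At such a step the relative entropy is $J_t(\rho)\le\Lambda(\rho)$, and the logits differ by
$$\ln\big(t(K-t-1)\big)\in(0,\,2\ln K).$$
By Lemma 2, the guide has expected ratio at least $\rho$. Carry out this construction for a fixed $\rho'\in(\rho,1)$, and apply Lemma 1 with $\delta=\rho'-\rho$. The upper limit is then at most $\Lambda(\rho')$. Now let $\rho'$ decrease to $\rho$.

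*Lower bound.* Run $G$ on $F_t(\sigma)$, where $1\le t\le\frac85$. Consider a literal $\lambda$ of the current variable, at level $i$. The unsatisfied clauses containing it are those of its block with $s\le i$ and $\lambda_i=\lambda$ for which $\lambda_s,\dots,\lambda_{i-1}$ are wrong and have been made false. The conditions on the coordinates other than $\lambda_i$ are the same for both literals of the variable.

Since the weights are products, the scores of the right and wrong literals are in the proportion $\theta:(1-\theta)$. Both are positive, because of the clauses with $s=i$. Thus $G$ agrees with $\sigma$ with probability $\theta$ at every level variable, independently of the past. Lemma 6, with $c=1$ and with $L,b$ as in the first claim of Theorem 3, gives
$$\liminf_{k\to\infty}\frac{\ln N_k(G,\rho)}k\ge\max_{1\le t\le8/5}J_t(\rho).\tag{6}$$

*Location of the maximum.* For $t\in U$,
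$$\frac{\partial J_t(\rho)}{\partial t}=\frac{p-\theta}t-\eta^2(\operatorname{logit}p-\operatorname{logit}\theta).$$

Suppose that $t\le1$. Then $p>\theta\ge\frac12$, so $\operatorname{logit}p-\operatorname{logit}\theta\le(p-\theta)/(p\eta)$. The derivative is at least $(p-\theta)(1/t-\eta/p)>0$. In particular, it is positive at $t=1$. The right side of (6) therefore exceeds $J_1(\rho)$, which proves the strict inequality.

Suppose that $\rho\le\frac34$ and $t\ge\frac85$. Then $K\le4$ and $\eta\ge\frac5{12}$. Since $\operatorname{logit}p-\operatorname{logit}\theta\ge4(p-\theta)$, the derivative is at most $(p-\theta)(\frac58-\frac{25}{36})<0$. For $\rho\le\frac34$, the maximum over all $t$ thus lies in $[1,\frac85]$, and (6) meets the upper bound. □

Numerically, $\Lambda(\frac34)\approx0.081$. To reach ratio $\frac34$, random search needs about $1.14^k$ trials, the probabilistic greedy heuristic about $1.08^k$, and its tempered form about $1.06^k$.

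The heuristic in [11] also reorders the variables, taking one with the largest $x_j+y_j$ first. The upper bounds of Theorems 2 and 4 remain valid under this ordering, since their proofs allow the next variable to depend on the remaining instance. We have proved (6) only for the order of arrival. The next example shows that reordering does not remove the weakness of the proportional rule at high ratios.

*Example 2.* Take $k/2$ disjoint pairs of variables $v,w$. Give each pair one clause $v$ and fifteen clauses $\bar v\vee w$. Under the ordering of [11], every $v$ precedes every $w$ and is made true with probability $\frac1{16}$. A pair contributes $16$ if $v$ is true and $15$ otherwise. Ratio $0.99$ therefore requires $v$ to be true in at least $84$ percent of the pairs. This has probability at most
$$\exp\left(-\frac k2D\big(0.84\,\|\,\tfrac1{16}\big)\right)<2.5^{-k}.$$
Repeating the probabilistic greedy heuristic is then slower than listing all $2^k$ assignments. By Theorem 2, the tempered heuristic needs $O(1.9^k)$ trials for this ratio on every instance.

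## 6. Conclusion.

The three trade-offs have a common form. With $e^{kI(1-\varepsilon)+o(k)}$ trials, the smallest relative error that can be guaranteed is
$$\varepsilon,\qquad\frac\varepsilon{1+\varepsilon},\qquad\frac\varepsilon{1+2\varepsilon}$$
for blind heuristics, online heuristics, and online heuristics with end marks, respectively. Each added kind of information raises the reciprocal of the error by exactly one. At $\varepsilon=\frac12$, these formulas give the single-trial ratios $\frac12$, $\frac23$, and $\frac34$.

End marks can be computed from clause lengths, so Theorem 2 also applies in Models 1–3 of [15]. The lower bound of Theorem 3 does not carry over, because the lengths of our clauses would disclose $\sigma$. The exact exponents in those models remain open. So do the exponent of the probabilistic greedy heuristic above $\frac34$, and the exponent for procedures that may discard poor partial solutions and copy good ones during the pass.
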